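# An Elementary Proof of Dominance for Empirical Bayes Predictors with Many Regressors

Claude

*Autonomous unpublished manuscript*

We consider prediction in a normal linear regression model with $n$ observations, any number of regressors, and a centered design matrix $\boldsymbol X$ of rank at most $n-2$. The future regressor vector has mean zero and covariance matrix $n^{-1}\boldsymbol X^t\boldsymbol X$. Srivastava and Kubokawa (2004) showed that their empirical Bayes predictors dominate the least squares predictor when a tuning constant satisfies an explicit bound. Their proof combines the implicit function theorem, Stein's identity and the chi-square identity. We prove the theorem under the same bound with none of these tools, and without differentiating the estimator. The main observation is that an ellipsoid gains probability when one of its axes is lengthened.

*Key words and phrases:* Dominance, ellipsoid probability, empirical Bayes, James-Stein estimator, prediction, ridge regression.

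## 1 Introduction

Suppose that $n$ responses follow the regression model

$$
\boldsymbol y=\beta_0\boldsymbol 1_n+\boldsymbol X\boldsymbol\beta+\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\sim\mathcal N_n(\boldsymbol 0,\sigma^2\boldsymbol I_n),\tag{1.1}
$$

where $\beta_0$, $\boldsymbol\beta$ and $\sigma^2>0$ are unknown, and the $n\times p$ matrix $\boldsymbol X$ has rank $r$ and satisfies $\boldsymbol X^t\boldsymbol 1_n=\boldsymbol 0$. The number $p$ may far exceed $n$. Write the singular value decomposition as

$$
\boldsymbol X^t=\boldsymbol A\boldsymbol D\boldsymbol F,\qquad \boldsymbol A^t\boldsymbol A=\boldsymbol F\boldsymbol F^t=\boldsymbol I_r,\qquad \boldsymbol D=\operatorname{diag}(d_1,\dots,d_r),
$$

with $d_1\ge\dots\ge d_r>0$, and put $\boldsymbol\gamma=\boldsymbol A^t\boldsymbol\beta$. Least squares estimates $\beta_0$, $\boldsymbol\gamma$ and $\boldsymbol\beta$ by $\bar y$, $\widehat{\boldsymbol\gamma}=\boldsymbol D^{-1}\boldsymbol F\boldsymbol y$ and $\widehat{\boldsymbol\beta}=\boldsymbol A\widehat{\boldsymbol\gamma}$. The variance is estimated by

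$$
\hat\sigma^2=\|\boldsymbol y-\bar y\boldsymbol 1_n-\boldsymbol X\widehat{\boldsymbol\beta}\|^2/(n-r+1).
$$

We assume $r\le n-2$, since otherwise $\hat\sigma^2=0$ and the estimators below are not defined. By normal linear model theory,

$$
\widehat{\boldsymbol\gamma}\sim\mathcal N_r(\boldsymbol\gamma,\sigma^2\boldsymbol D^{-2})
\quad\text{and}\quad
(n-r+1)\hat\sigma^2/\sigma^2\sim\chi^2_{n-r-1},\quad\text{independently.}\tag{1.2}
$$

In this setting Srivastava and Kubokawa (2004), hereafter SK, shrink $\widehat{\boldsymbol\beta}$ toward a principal component estimator. They note the restriction on $r$ in their Section 2.6. Their main result, Theorem 3.1, gives a condition under which the shrinkage reduces the prediction error for all parameter values.

The difficulty is that the amount of shrinkage is set by a root $\hat\lambda$ of a nonlinear equation. The proof in SK, the only earlier one known to us, differentiates this root with respect to the normal variables and the residual sum of squares. It then inserts the derivatives into the identities of Stein (1981) and Efron and Morris (1976). We use instead the fact that the event $\{\hat\lambda\le\lambda\}$ is explicit: given $\hat\sigma^2$, it says that a normal vector lies in an ellipsoid.

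Section 2 recalls the estimators and related work. Section 3 states the theorem, and Section 4 compares the two proofs. Our proof is given in full in the Appendix.

## 2 The Empirical Bayes Estimators

Fix $0\le m<r$ and $c\ge0$; SK take $c=0$ or $c=2$. Let $\boldsymbol A_2$ and $\widehat{\boldsymbol\gamma}_2$ consist of the last $r-m$ columns of $\boldsymbol A$ and the last $r-m$ entries of $\widehat{\boldsymbol\gamma}$, and let $\boldsymbol D_2=\operatorname{diag}(d_{m+1},\dots,d_r)$. The estimator of SK arises from a normal prior with covariance matrix $\sigma^2\lambda\boldsymbol A\boldsymbol D^{c-2}\boldsymbol A^t$. Multiplying out their formula (2.4) gives

$$
\widehat{\boldsymbol\beta}^{EB}_c=\widehat{\boldsymbol\beta}-\boldsymbol A_2(\boldsymbol I_{r-m}+\hat\lambda\boldsymbol D_2^c)^{-1}\widehat{\boldsymbol\gamma}_2,\tag{2.1}
$$

where, for a chosen constant $a>0$,

$$
\hat\lambda=\min\Big\{\lambda\ge0:\ \sum_{i=m+1}^r\frac{d_i^2\hat\gamma_i^2}{1+\lambda d_i^c}\le a\hat\sigma^2\Big\}.\tag{2.2}
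$$

The sum in (2.2) decreases continuously to zero as $\lambda$ increases. Thus $\hat\lambda$ is the positive root of the moment equation (2.7) of SK when there is one, and is zero otherwise.

For $c=0$, (2.1) is a positive-part version of the estimator of James and Stein (1961). For $c=2$ it is of ridge type, with a moment equation like that of Fay and Herriot (1979). The closest earlier minimaxity results are those of Shinozaki and Chang (1993), for normal means with unequal variances, and Kubokawa and Srivastava (2004), for regression under another quadratic loss. See also Kubokawa and Strawderman (2013).

Short proofs by Stein's identity are available when the covariance matrix is known and the shrinkage matrix is a scalar function times a fixed matrix; see Tan (2015, Theorem 1) and Maruyama, Brown and George (2022, Theorem A.1). Those results do not cover (2.1), where the ratios of the shrinkage factors in general depend on the data.

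## 3 The predictors and their risks

Let $y=\beta_0+\boldsymbol x^t\boldsymbol\beta+\varepsilon$ be a future response, where $\varepsilon\sim\mathcal N(0,\sigma^2)$ and $\boldsymbol x$, $\varepsilon$, $\boldsymbol y$ are independent. Following Copas (1983) and SK, we draw $\boldsymbol x$ from the empirical distribution $\widehat F_x$ of the rows of $\boldsymbol X$, so that $E[\boldsymbol x]=\boldsymbol 0$ and $E[\boldsymbol x\boldsymbol x^t]=n^{-1}\boldsymbol X^t\boldsymbol X$. The predictors to be compared are

$$
\hat y=\bar y+\boldsymbol x^t\widehat{\boldsymbol\beta}
\qquad\text{and}\qquad
\hat y^{EB}_c=\bar y+\boldsymbol x^t\widehat{\boldsymbol\beta}^{EB}_c .
$$

If $\widetilde{\boldsymbol\beta}$ is either estimator, the cross products in the squared prediction error have mean zero, and so

$$
E[(\bar y+\boldsymbol x^t\widetilde{\boldsymbol\beta}-y)^2]
=(1+n^{-1})\sigma^2+n^{-1}E\big[\|\boldsymbol D(\boldsymbol A^t\widetilde{\boldsymbol\beta}-\boldsymbol\gamma)\|^2\big].\tag{3.1}
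$$

The following is Theorem 3.1 of SK, with the strictness of the improvement made explicit. It is proved in the Appendix.

**Theorem 3.1** *In the model* (1.1)*, let $r\le n-2$, $r-m\ge3$ and $\boldsymbol x\sim\widehat F_x$. Suppose that $a>0$ and $c\ge0$ satisfy*

$$
\sum_{i=m+1}^r(d_r/d_i)^c-2\ge a/2.\tag{3.2}
$$

*Then, for all $\beta_0$, $\boldsymbol\beta$ and $\sigma^2>0$,*

$$
E[(\hat y-y)^2]-E[(\hat y_c^{EB}-y)^2]\ \ge\ \frac{4\sigma^2}{n}\Pr(\hat\lambda=0)\ >\ 0 .
$$

Substitution in (3.2) recovers the three cases singled out by SK. In each of them $a>0$ forces $r-m\ge3$.

**Corollary 3.1** *Let $r\le n-2$ and $\boldsymbol x\sim\widehat F_x$. Then $\hat y^{EB}_c$ dominates $\hat y$ for*

(1) *the James-Stein type estimator, with $c=0$ and $a=r-m-2>0$;*

(2) *the modified ridge-principal component estimator, with $c=2$ and $a=2\sum_{i=m+1}^r d_r^2/d_i^2-4>0$;*

(3) *the modified ridge estimator, which is case* (2) *with $m=0$.*

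## 4 Concluding Remarks

Our proof shares with SK the canonical form, the expansion of the risk into a cross product term and a quadratic term, and the elementary bounds (5.2). The simplification lies in the treatment of the two terms.

For the cross product term, SK compute the gradient of $\hat\lambda$ by the implicit function theorem, apply Stein's identity and bound a ratio of weighted sums. For the quadratic term, they compute another implicit derivative, apply the chi-square identity and bound that ratio again. Both identities have absolute continuity and integrability hypotheses, which must hold for functions of the truncated root.

In the Appendix, the first step is replaced by differentiation of a normal density on a fixed ball. The second is replaced by a comparison of signs, with no calculus. No smoothness of $\hat\lambda$ is needed.

The argument also makes no distinction among sample sizes. The last inequality in (6.7) of SK multiplies an upper bound by $n-r-3$, and so as written requires $r\le n-3$. Here $r=n-2$ needs no extra work. Indeed, all that we use about $S=\hat\sigma^2/\sigma^2$ is that it is positive, is independent of $\widehat{\boldsymbol\gamma}$, and satisfies $E[S^2]=E[S]<\infty$. This includes the case $S=1$ of known variance.

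The individual devices have precedents. The comparison of signs at $S=1$ goes back to Baranchik (1970). Writing a shrinkage factor as the integral of its derivative is in the spirit of the integral expression of risk difference of Kubokawa (1994). Formula (5.4) is the usual score calculation for a scale parameter. The quantity it computes is a boundary term of the kind found in extensions of Stein's identity to discontinuous estimators (Tibshirani (2015), Mikkelsen and Hansen (2018)). No result of these papers is assumed. The step we believe to be new is (5.5), which bounds the sum of these terms by means of the density of the estimated hyperparameter.

## 5 Appendix

**Proof of Theorem 3.1.** Sums and products run over $m+1,\dots,r$. Put

$$
Z_i=d_i\hat\gamma_i/\sigma,\qquad \theta_i=d_i\gamma_i/\sigma,\qquad S=\hat\sigma^2/\sigma^2,\qquad T=d_r^c\hat\lambda .
$$

By (1.2), the variables $Z_i\sim\mathcal N(\theta_i,1)$ and $S$ are independent, and $E[S^2]=E[S]=(n-r-1)/(n-r+1)$. Let $w_i=(d_i/d_r)^c\ge1$ and $v_i(t)=1+w_it$. By (2.2), for $t\ge0$,

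$$
T\le t\iff\sum Z_i^2/v_i(t)\le aS.\tag{5.1}
$$

The shrinkage factors $b_i=1/v_i(T)$ and their maximum $b=1/(1+T)$ therefore satisfy

$$
b/w_i\le b_i\le b\le 1,\qquad \sum b_i^2Z_i^2\le b\sum b_iZ_i^2\le aSb.\tag{5.2}
$$

The estimator (2.1) replaces $Z_i$ by $(1-b_i)Z_i$. By (3.1), the difference of the prediction errors is $\sigma^2\Delta/n$, where

$$
\Delta=E\Big[2\sum b_iZ_i(Z_i-\theta_i)-\sum b_i^2Z_i^2\Big].
$$

Write $\xi_i=1-Z_i(Z_i-\theta_i)$. From (5.2) and (3.2) we have $2\sum b_i\ge(a+4)b$, and hence

$$
\Delta\ \ge\ 2E\Big[2b-\sum b_i\xi_i\Big]+aE[(1-S)b].\tag{5.3}
$$

*The first term.* Condition on $S$. For $\boldsymbol v$ with positive entries, let

$$
P(\boldsymbol v)=\Pr\Big(\sum Z_i^2/v_i\le aS\Big)
=\int_{\|\boldsymbol u\|^2\le aS}\prod\sqrt{v_i}\,\phi(\sqrt{v_i}\,u_i-\theta_i)\,d\boldsymbol u,
$$

where $\phi$ is the standard normal density. The integrand is smooth and the ball is fixed and compact, so we may differentiate under the integral sign. With $P_i=\partial P/\partial v_i$ and $I(\cdot)$ the indicator function, this gives

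$$
2v_iP_i(\boldsymbol v)=E\Big[\xi_i\,I\Big(\sum Z_j^2/v_j\le aS\Big)\Big].\tag{5.4}
$$

The ellipsoid grows with $v_i$, so $P_i\ge0$. By (5.1), $\Pr(T\le t)=P(\boldsymbol v(t))$, so $T$ has density $\sum w_iP_i(\boldsymbol v(t))$ on $(0,\infty)$. Now insert $b_i=\int_0^\infty w_iv_i(t)^{-2}I(T\le t)\,dt$ and use (5.4). Fubini's theorem applies because $E[b_i|\xi_i|]<\infty$, and we obtain

$$
E\Big[\sum b_i\xi_i\Big]
=2\int_0^\infty\sum\frac{w_iP_i(\boldsymbol v(t))}{1+w_it}\,dt
\ \le\ 2\int_0^\infty\frac{\sum w_iP_i(\boldsymbol v(t))}{1+t}\,dt
=2E[b\,I(T>0)].\tag{5.5}
$$

Average over $S$. Since $b=1$ when $T=0$, the first term of (5.3) is at least $4\Pr(T=0)$.

*The second term.* Fix $\boldsymbol Z$ and regard $b/S=h(S)$ as a function of $S$. We have $\sum b_iZ_i^2\le aS$, with equality if $T>0$. Therefore

$$
\frac1{h(S)}=S(1+T)=\max\Big\{S,\ \frac1a\sum Z_i^2\,\frac{1+T}{1+w_iT}\Big\}.
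$$

By (5.1), $T$ is nonincreasing in $S$. Each ratio $(1+T)/(1+w_iT)$ is nonincreasing in $T$, because $w_i\ge1$. Thus $h$ is nonincreasing, and on both sides of $S=1$,

$$
(1-S)b=S(1-S)h(S)\ \ge\ S(1-S)h(1).
$$

Given $\boldsymbol Z$, the right side has mean zero, since $E[S]=E[S^2]$. The second term of (5.3) is therefore nonnegative.

It follows that $\Delta\ge4\Pr(T=0)=4\Pr(\|\boldsymbol Z\|^2\le aS)>0$. ■
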